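# A Sharp Stepsize Threshold for the Global Optimality of Two-Timescale Stochastic EM

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for stochastic Expectation-Maximization (EM) in nonconvex models concern stationary points, although its simulation noise is often credited with leading the iterates to the best maximum. We determine when this happens for the incremental two-timescale scheme of Karimi and Li. With $n$ observations and constant stepsizes $\gamma,\rho$, the long-run iterates concentrate on the global maximizers of the likelihood, in every smooth compact exponential-family model, if and only if $n\min(\gamma,\rho)\to\infty$. In that regime, the fraction of iterations with suboptimality at least $u$ is at most $e^{-nu+o(n)}$. The bound has a quantitative error term and holds for every dataset and initialization. It allows continuous latent variables and a single Metropolis-Hastings step per iteration, and assumes nothing about the critical points. Outside that regime, the scheme is inconsistent in a correctly specified one-parameter model. In the same family of models, no decreasing stepsize schedule makes the classical SAEM algorithm converge to the maximum likelihood estimator, and a logarithmic schedule almost surely leaves it for good.

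## 1 Introduction

Fitting a latent variable model to observations $y_1,\dots,y_n$ amounts to solving

$$
\min_{\theta\in\Theta}\ \overline{\mathcal L}(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log g(y_i;\theta),\qquad g(y;\theta)=\int_{\mathsf Z}f(z,y;\theta)\,\mu(dz),\tag{1}
$$

where $R$ is a regularizer. We write $\overline{\mathcal L}^\star$ for the optimal value. The complete likelihood is taken in the curved exponential family,

$$
f(z,y;\theta)=h(z,y)\exp\big(\langle S(z,y),\phi(\theta)\rangle-\psi(\theta)\big),\qquad S(z,y)\in\mathbb R^d .
$$

The EM algorithm (Dempster et al., 1977) alternates the two maps

$$
\bar s(\theta)=\frac1n\sum_{i=1}^n\int S(z,y_i)\,p(z|y_i;\theta)\,\mu(dz),\qquad
\bar\theta(s)\in\arg\min_{\theta\in\Theta}\big\{R(\theta)+\psi(\theta)-\langle s,\phi(\theta)\rangle\big\}.\tag{2}
$$

When the sum is long and the integrals are intractable, Karimi and Li (2022) simulate the latent variable of one observation per iteration and smooth the resulting statistic on two timescales. They bound the gradient of the objective along the iterates.

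Problem (1) is nonconvex, and a small gradient does not tell us which maximum of the likelihood has been reached. A stochastic algorithm can move between maxima. We ask which ones it selects in the long run, and how the stepsizes affect this selection.

### 1.1 Prior Work

**Stationary points.** Stochastic EM (Celeux and Diebolt, 1985), Monte Carlo EM (Wei and Tanner, 1990) and SAEM (Delyon et al., 1999) replace the E-step by simulation. Convergence of SAEM to critical points extends to Markov chain Monte Carlo (MCMC) sampling (Kuhn and Lavielle, 2004). It also extends to incremental updates in the style of Neal and Hinton (1998), see Kuhn et al. (2020). Rates are given by Karimi and Li (2022), Fort and Moulines (2023), Dieuleveut et al. (2023) and Gruffaz et al. (2024). None of these results distinguishes between local maxima. The asymptotic theory for the invariant law of stochastic EM treats special models (Diebolt and Celeux, 1993), or uses conditions that keep the chain near a consistent maximizer (Nielsen, 2000).

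**Global maxima.** Methods aimed at the global maximum modify the algorithm. They temper the model (Lavielle and Moulines, 1997; Allassonnière and Chevallier, 2021), or they replicate the latent data and replace the M-step by a random move (Doucet et al., 2002; Gaetan and Yao, 2003). The latter methods are built around a known invariant law, as is the collapsed Gibbs sampler (Liu, 1994). The scheme studied here keeps the deterministic M-step, and its invariant law is unknown. Its latent variables do not even form a Markov chain.

**Long-run behavior of noisy dynamics.** The theory of Freidlin and Wentzell (2012) describes invariant laws through a quasi-potential. For stochastic gradient descent, this function need not order the minima as the objective does (Azizian et al., 2024). Closest to our positive result is the work on finite-state mean-field Markov processes. Borkar and Sundaresan (2012) obtain large deviations for their invariant laws, assuming finitely many classes of limit sets. Budhiraja et al. (2015) identify free energies as Lyapunov functions for processes of Gibbs type. These results concern exchangeable particles and are asymptotic.

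### 1.2 Contributions

- We prove that the incremental two-timescale scheme visits each EM fixed point with a frequency proportional to its penalized likelihood, up to a factor $e^{o(n)}$, whenever the stepsizes are much larger than $1/n$ (Theorem 1). It therefore concentrates on the global solutions of (1). The error term is uniform over datasets.
- We prove that the scale $1/n$ is sharp. If either stepsize is $O(1/n)$, there is a correctly specified, identifiable model in which almost all iterates are a fixed distance from optimality (Theorem 2).
- We prove that decreasing the stepsize of SAEM is not a valid form of simulated annealing, whatever the schedule (Theorem 3). Storing more latent variables and refreshing them one at a time does reach any prescribed precision (Corollary 2).

Section 2 defines the algorithms and Section 3 states the results. Section 4 contains the proofs, and Section 5 checks the assumptions on two standard models.

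## 2 Two-Timescale Stochastic EM Algorithms

For a configuration $z=(z_1,\dots,z_n)\in\mathsf Z^n$, let $\tilde S(z)=n^{-1}\sum_iS(z_i,y_i)$.

### 2.1 Monte Carlo Integration and Stochastic Approximation

At iteration $k$, SAEM draws all the $z_i^{(k)}\sim p(\cdot|y_i;\hat\theta^{(k-1)})$ independently and sets

$$
\hat s^{(k)}=\hat s^{(k-1)}+\gamma_k\big(\tilde S(z^{(k)})-\hat s^{(k-1)}\big),\qquad\hat\theta^{(k)}=\bar\theta(\hat s^{(k)}).\tag{3}
$$

### 2.2 The Incremental Two-Timescale Method

Let $\mathsf M_{y,s}$ be a Markov kernel on $\mathsf Z$ that leaves $p(\cdot|y;\bar\theta(s))$ invariant.

> **Algorithm 1.** Choose $z^{(0)}\in\mathsf Z^n$ and stepsizes $\gamma_k,\rho_k\in(0,1]$. Set $\hat s^{(0)}=S_{\rm tts}^{(0)}=\tilde S(z^{(0)})$. For $k=0,1,\dots$:
>
> 1. Draw an index $i$ uniformly from $\{1,\dots,n\}$.
> 2. Draw $z_i^{(k+1)}\sim\mathsf M_{y_i,\hat s^{(k)}}(z_i^{(k)},\cdot)$ and keep the other coordinates.
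> 3. Set $S_{\rm tts}^{(k+1)}=S_{\rm tts}^{(k)}+\rho_{k+1}\big(\tilde S(z^{(k+1)})-S_{\rm tts}^{(k)}\big)$.
> 4. Set $\hat s^{(k+1)}=\hat s^{(k)}+\gamma_{k+1}\big(S_{\rm tts}^{(k+1)}-\hat s^{(k)}\big)$ and $\hat\theta^{(k+1)}=\bar\theta(\hat s^{(k+1)})$.

This is Algorithm 1 of Karimi and Li (2022) with their incremental proxy and one sample per iteration. The choice $\rho_k=1$ is iSAEM. We do not study their two control-variate proxies.

## 3 Long-Run Analysis of Two-Timescale EM

**Notation.** For events $E_k$, we write $\overline{\rm fr}(E_k)$ and $\underline{\rm fr}(E_k)$ for the upper and lower limits of $K^{-1}\sum_{k<K}\mathbf 1_{E_k}$ as $K\to\infty$.

### 3.1 Assumptions and Intermediate Lemmas

**A1.** $\mathsf Z$ is a compact metric space and $\mu$ is a probability measure. For some $c,\alpha>0$, every open ball of radius $u\le1$ has mass at least $cu^\alpha$. The observations lie in a set $\mathsf Y$. The functions $S(\cdot,y)$ and $\log h(\cdot,y)$ are bounded and Lipschitz, uniformly in $y\in\mathsf Y$.

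Finite sets and boxes in Euclidean space qualify as $\mathsf Z$. Let $\mathsf S$ be the closed convex hull of the values of $S$.

**A2.** The minimizer $\bar\theta(s)$ exists for all $s\in\mathsf S$. For some integer $r\ge d$, the map $\eta=\phi\circ\bar\theta$ extends to $\mathbb R^d$ with bounded and Lipschitz derivatives of orders $0,\dots,r-1$.

Differentiability of order $d$ is also used by Delyon et al. (1999).

**A3.** The kernel $\mathsf M_{y,s}$ is reversible for $p(\cdot|y;\bar\theta(s))$ and has the form

$$
\mathsf M_{y,s}(z,dz')=\kappa_{y,s}(z,z')\,\mu(dz')+\kappa^0_{y,s}(z)\,\delta_z(dz').
$$

The function $\log\kappa$ is bounded and Lipschitz in $(s,z,z')$, uniformly in $y$. The holding probability $\kappa^0$ either vanishes identically or is bounded away from zero.

Exact sampling satisfies A3. So does a lazy Metropolis-Hastings step whose proposal density is Lipschitz and bounded away from zero.

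Define

$$
\begin{aligned}
G(s)&=\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)-R(\theta)\},& V(s)&=\overline{\mathcal L}(\bar\theta(s)),\\
A_i(s)&=\log\int h(z,y_i)e^{\langle S(z,y_i),\eta(s)\rangle}\mu(dz),& H(s)&=\bar s(\bar\theta(s))-s .
\end{aligned}
$$

The zeros of $H$ are the EM fixed points. The posterior depends on $s$ only through $\eta(s)$, so $H$ is defined on all of $\mathbb R^d$.

**Lemma 1.** *Assume A1 and A2. The following hold with constants independent of $n$ and of the data.*

1. *For $s,s'\in\mathsf S$, $\ 0\le G(s')-G(s)-\langle\eta(s),s'-s\rangle\le C\|s'-s\|^2$.*
2. *$V(s)=\langle s,\eta(s)\rangle-G(s)-n^{-1}\sum_iA_i(s)$. This function is Lipschitz on $\mathsf S$ and its minimum is $\overline{\mathcal L}^\star$.*
3. *The derivatives of $H$ of orders $0,\dots,r-1$ are Lipschitz, and $s+H(s)\in\mathsf S$ for all $s\in\mathbb R^d$.*

*Proof.* Evaluating the maximum that defines $G(s')$ at $\bar\theta(s)$ gives the lower bound in 1. Exchanging $s$ and $s'$ gives the upper bound $\langle\eta(s')-\eta(s),s'-s\rangle$. The formula in 2 follows from the definitions. The descent property of EM gives $V(\bar s(\theta))\le\overline{\mathcal L}(\theta)$ for all $\theta$, which identifies the minimum. For 3, the derivatives of a posterior mean with respect to $\eta$ are cumulants of the bounded variable $S$, and posterior means lie in $\mathsf S$. ∎

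We also use a standard fact of real algebraic geometry.

**Lemma 2** (Yomdin and Comte, 2004, Chapter 4). *Given $d$ and $m$, there is a constant $C$ with the following property. Let $T$ be a real polynomial of degree at most $m$ on $\mathbb R^d$, and let $\mathsf B$ be a closed ball of radius $u$. Then $\{T\le0\}\cap\mathsf B$ has at most $C$ connected components. Two points of a component can be joined inside it by a curve of length at most $Cu$.*

### 3.2 Global Optimality and Its Threshold

**Theorem 1.** *Assume A1–A3 and let $a=(r+1-d)/(3r+1)$. There are $C,\Delta_0>0$, depending only on the constants in A1–A3, such that the following holds for every $n$, every dataset in $\mathsf Y^n$ and every $z^{(0)}$. Suppose that, for some $\Delta\le\Delta_0$,*

$$
\min(\gamma_k,\rho_k)\ge\frac1{n\Delta}\quad\text{for all }k,
$$

*and put $\varepsilon=C\Delta^a\log^2(1/\Delta)$. Then Algorithm 1 almost surely satisfies*

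$$
\overline{\rm fr}\Big(\overline{\mathcal L}(\hat\theta^{(k)})\ge\overline{\mathcal L}^\star+u\Big)\le e^{-n(u-\varepsilon)}\qquad\text{for all }u\ge0.\tag{4}
$$

*Moreover, for every EM fixed point $s_*$, both the upper and the lower frequency of $\{\|\hat s^{(k)}-s_*\|\le\Delta^a\}$ lie within a factor $e^{n\varepsilon}$ of $\exp\big(-n(V(s_*)-\overline{\mathcal L}^\star)\big)$.*

Integrating (4) over $u$ bounds the long-run suboptimality:

$$
{\rm Gap}:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\Big(\overline{\mathcal L}(\hat\theta^{(k)})-\overline{\mathcal L}^\star\Big)\le\varepsilon+\frac1n.\tag{5}
$$

For infinitely differentiable $\eta$, the exponent $a$ can be taken arbitrarily close to $1/3$.

The converse uses a multinomial model with two merged cells. For small $t>0$, put $L=\log(1/t)$, $\theta^\star=-2L/t$ and $\Theta=[\theta^\star-1,-\theta^\star]$. The model $\mathcal M_t$ has $R=0$, $\phi(\theta)=\theta$ and the following cells.

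| cell | $y=0,\ z=0$ | $y=0,\ z=1$ | $y=1$ | $y=2$ |
|---|---|---|---|---|
| statistic $S$ | $0$ | $1$ | $t$ | $1$ |
| probability $\times\,e^{\psi(\theta)}$ | $1$ | $e^\theta$ | $t^{-2}e^{t\theta}$ | $e^\theta$ |

When $y\ne0$, the latent variable is a fair coin that plays no role. Sampling is exact. Since $\psi$ is strongly convex on $\Theta$, A1–A3 hold with $d=r=1$. The ratio $g(2;\theta)/g(0;\theta)$ has positive derivative, so the model is identifiable and its Fisher information is positive.

**Theorem 2.** *For every $\Lambda\ge1$ there is $t>0$ with the following property. Let the observations be i.i.d. from $\mathcal M_t$ with parameter $\theta^\star$. Almost surely, for all large $n$,*

$$
\inf_{\theta\ge0}\overline{\mathcal L}(\theta)\ge\overline{\mathcal L}^\star+\tfrac16,\tag{6}
$$

*and, for all constant stepsizes with $n\min(\gamma,\rho)\le\Lambda$ and every $z^{(0)}$, Algorithm 1 almost surely satisfies $\overline{\rm fr}(\hat\theta^{(k)}<0)\le e^{-n}$.*

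**Corollary 1.** *For constant stepsizes $\gamma(n),\rho(n)$ depending on the sample size, the following are equivalent.*

1. *$n\min(\gamma(n),\rho(n))\to\infty$.*
2. *In every model satisfying A1–A3, ${\rm Gap}\to0$ as $n\to\infty$, uniformly over datasets and initializations.*
3. *In every correctly specified, identifiable model satisfying A1–A3, ${\rm Gap}\to0$ for almost every sample.*

*Proof.* By (5), statement 1 implies 2, and 2 implies 3. If 1 fails, apply Theorem 2 along a subsequence. ∎

For a fixed dataset, one may hope to reach the global maximum by reducing the noise slowly. The next two results compare two ways of doing so.

**Theorem 3.** *Let $t$ be a sufficiently small absolute constant. Run SAEM (3) in $\mathcal M_t$, from any $\hat s^{(0)}\in[0,1]$, on a dataset in which at least a third of the observations equal $0$.*

1. *If $(\gamma_k)$ is deterministic and nonincreasing, with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then $\liminf_k\mathbb P(\hat\theta^{(k)}\ge0)>0$.*
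2. *If $\gamma_k=50nL/\log k$ for all large $k$, then almost surely $\hat\theta^{(k)}\ge0$ for all large $k$.*

*Inequality (6) holds for large samples from $\theta^\star$, and also for the dataset $(y_1,y_2)=(0,1)$.*

**Corollary 2.** *Assume A1–A3 and fix the data. Run Algorithm 1 with $\gamma_k=\rho_k=1$ on $M$ copies of each observation, and put $N=nM$. For large $M$, ${\rm Gap}\le CN^{-a}\log^2N$.*

*Proof.* Replication changes neither $\overline{\mathcal L}$ nor the constants in A1–A3. Apply (5) with $\Delta=1/N$. ∎

**Remarks.** (i) The parameter $\Delta$ measures, in epochs, the delay between the stored latent variables and the statistic passed to the M-step. By Corollary 1, global optimality in all models holds exactly when this delay is a vanishing fraction of an epoch. (ii) Theorem 1 concerns long-run frequencies. It gives no polynomial bound on the time needed to leave a local maximum, and this time can be exponential in $n$.

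## 4 Proofs

### 4.1 Proof of Theorem 1

Each step of the algorithm is within a factor $e^{C\Delta}$ of a step of a reversible chain. Passages between modes take exponentially long, so these factors cannot simply be multiplied along a run. We study instead the log-ratio $\xi$ of the two stationary laws. Near the EM fixed points, $\xi$ typically lies in a few short intervals (Lemmas 4 and 5). The process returns to these intervals quickly (Lemma 6). A balance of probability flows then shows that the intervals are close together (Lemma 7).

The reduction to excursions follows Freidlin and Wentzell (2012). Lemma 4 is in the spirit of reverse hypercontractivity (Mossel et al., 2013). Lemma 5 uses Yomdin's approach to Sard's theorem, and Fathi et al. (2009) make a related use of smoothness for the Mather quotient.

Constants $c,C$ depend only on A1–A3, and $\Delta_0$ is as small as needed. We write $x\simeq x'$ when $e^{-C\Delta}x'\le x\le e^{C\Delta}x'$. Put $\ell=\log(1/\Delta)$ and $\delta=\Delta^{r/(3r+1)}$. The stepsizes are at most one, so $\Delta\ge1/n$. Hence

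$$
\Delta=\delta^{3+1/r}\le\delta^3,\qquad n\delta^2\ge n^{1/3},\qquad\ell\le\log n.\tag{7}
$$

**Discretization.** Let $\mathsf X$ be a maximal $2\Delta$-separated subset of $\mathsf Z$. Its Voronoi cells have diameter at most $4\Delta$ and masses $\omega(x)\ge c\Delta^\alpha$. Let $X_k\in\mathsf X^n$ record the cells of $z^{(k)}$.

Let $D$ be the diameter of $\mathsf S$. Put $e_k=\|S^{(k)}_{\rm tts}-\tilde S(z^{(k)})\|$ and $e'_k=\|\hat s^{(k)}-\tilde S(z^{(k)})\|$. One iteration moves $\tilde S$ by at most $D/n\le D\Delta\min(\gamma_{k+1},\rho_{k+1})$. Therefore

$$
e_{k+1}\le(1-\rho_{k+1})e_k+\rho_{k+1}D\Delta,\qquad e'_{k+1}\le(1-\gamma_{k+1})e'_k+\gamma_{k+1}(D\Delta+e_{k+1}).
$$

By induction, $e_k\le D\Delta$ and $e'_k\le2D\Delta$. It follows that

$$
\|\hat s^{(k)}-\tilde S(X_k)\|\le C\Delta.\tag{8}
$$

For $s\in\mathsf S$, let $p_i^s(x)$ be the mass of cell $x$ under $p(\cdot|y_i;\bar\theta(s))$, and let $\nu_s=\bigotimes_ip_i^s$. Let $Q_i^s(x,x')$ be the probability that $\mathsf M_{y_i,s}$ moves to cell $x'$ when started from the posterior conditioned on cell $x$. The kernel $Q_i^s$ is reversible for $p_i^s$. By A1–A3, $\log p_i^s$ and $\log Q_i^s$ are $C$-Lipschitz in $s$, and

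$$
p_i^s(x)\simeq\omega(x)h(x,y_i)e^{\langle S(x,y_i),\eta(s)\rangle-A_i(s)}\ge c\Delta^\alpha,\qquad Q_i^s(x,x')\ge c_0\,p_i^s(x')\tag{9}
$$

for a constant $c_0\in(0,1)$. Also, $\mathsf M_{y_i,s}(z,\text{cell }x')\simeq Q_i^s(x,x')$ for every $z$ in cell $x$. Let $Q^s$ be the kernel on $\mathsf X^n$ that applies $Q_i^s$ to a uniformly chosen coordinate $i$.

Hoeffding's inequality gives

$$
\nu_s\big(\|\tilde S(x)-s-H(s)\|\ge u+C\Delta\big)\le2d\,e^{-cnu^2}.\tag{10}
$$

Every sequence of time horizons has a subsequence along which the frequency of each finite word in $(X_k)$ converges. The limits define a stationary process, which we call a *limit process*. Finally, set

$$
W(x)=e^{nG(\tilde S(x))}\prod_{i=1}^n\omega(x_i)h(x_i,y_i),\qquad x\in\mathsf X^n .
$$

**Lemma 3.** *There are a probability $\Pi\simeq W/\sum_xW(x)$ and a $\Pi$-reversible kernel $P$ such that*

$$
P(x,x')\simeq Q^{\tilde S(x)}(x,x'),\qquad\Pi(\cdot\,|x_{-i})\simeq p_i^{\tilde S(x)} .
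$$

*Almost surely, every limit process, with one-time marginal $\pi$, satisfies*

$$
e^{-CK\Delta}\le\frac{\mathbb P(X_0=x_0,\dots,X_K=x_K)}{\pi(x_0)\prod_{k<K}P(x_k,x_{k+1})}\le e^{CK\Delta},\tag{11}
$$

*where the numerator and the denominator vanish together.*

*Proof.* Let $x,x'$ differ only in coordinate $i$, and let $s=\tilde S(x)$. Lemma 1 and (9) give $W(x')/W(x)\simeq p_i^s(x_i')/p_i^s(x_i)$. Moreover $Q_i^{\tilde S(x')}\simeq Q_i^s$. Thus $F(x,x')=W(x)Q^{\tilde S(x)}(x,x')$ satisfies $F(x,x')\simeq F(x',x)$. Normalize $F(x,x')+F(x',x)$ to a probability on pairs, and let $\Pi$ and $P$ be its marginal and its conditional kernel. They have the stated properties.

By (8), the conditional probability of $\{X_{k+1}=x'\}$ given the whole history of the algorithm is $\simeq P(X_k,x')$. Apply the strong law for bounded martingale differences to each of the countably many words. If a word ends in $x$, appending $x'$ then multiplies its limiting frequency by a factor $\simeq P(x,x')$. This proves (11). ∎

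From now on, $(X_k)$ denotes a fixed limit process. Updating each coordinate once, in any order, shows that $P^n(x,x')\ge n!\,(c\Delta^\alpha/n)^n$. Hence there is $C_1\ge1$ such that

$$
\mathbb P(X_n=x'|X_0=x),\ \ \pi(x),\ \ \Pi(x)\ \ge\ e^{-C_1n\ell}\qquad\text{for all }x,x'.\tag{12}
$$

Define $\xi=\log(\pi/\Pi)$. Stationarity, (11) and the reversibility of $P$ give

$$
e^{\xi(x)}\ge e^{-CK\Delta}\sum_{x'}P^K(x,x')\,e^{\xi(x')}\qquad\text{for all }K\ge0.\tag{13}
$$

**Lemma 4.** *For each fixed $\Gamma\ge1$ there is a constant $C_\Gamma$ with the following property. If $s\in\mathsf S$, $\|H(s)\|\le\Gamma\delta$, and $\nu_s(E),\nu_s(E')\ge e^{-\Gamma n\delta^2}$, then*

$$
\min_{E'}\xi\le\max_E\xi+C_\Gamma n\delta^2\ell .
$$

*Proof.* Constants in this proof may depend on $\Gamma$. Let $\mathbb Q$ be the law of a chain $Y_0,\dots,Y_K$ with kernel $Q^s$ and initial law $\nu_s$, where $K=\lceil Cn\ell\rceil$. By (9), each update can be realized as a fresh draw from $p_i^s$ with probability $c_0$, and as a step of another $p_i^s$-invariant kernel otherwise.

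If the constant in $K$ is large enough, the expected number of coordinates with no fresh draw in the first $K-n$ steps is at most $n\delta^3/2$. With probability at least $1/2$, their number $j$ is at most $n\delta^3$. The next $j$ steps refresh all of them with probability

$$
j!\,(c_0/n)^j\ge\exp\Big(-n\delta^3\log\frac{e}{c_0\delta^3}\Big)\ge2e^{-n\delta^2}.
$$

Conditionally on all coordinates being refreshed, $Y_0$ and $Y_K$ are independent with law $\nu_s$. Hence $\mathbb Q(Y_0\in E,Y_K\in E')\ge e^{-(2\Gamma+1)n\delta^2}$.

Each $Y_k$ has law $\nu_s$. By (7), (10) and a union bound, for a large enough $C$ the event

$$
\mathcal F=\{Y_0\in E,\ Y_K\in E',\ \|\tilde S(Y_k)-s\|\le C\delta\text{ for all }k\le K\}
$$

has $\mathbb Q(\mathcal F)\ge\frac12e^{-(2\Gamma+1)n\delta^2}$.

Let $\mathbb Q'$ be the law of the chain with initial law $\nu_s$ and kernel $Q^{\tilde S(x)}(x,\cdot)$. From a state with $\|\tilde S(x)-s\|\le C\delta$, the one-step likelihood ratio of $\mathbb Q$ to $\mathbb Q'$ has mean one under $\mathbb Q'$ and is $1+O(\delta)$. Its second moment is therefore at most $1+C\delta^2$. The Cauchy-Schwarz inequality gives

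$$
\mathbb Q(\mathcal F)^2\le\mathbb Q'(\mathcal F)\,(1+C\delta^2)^K,
$$

so $\mathbb Q'(\mathcal F)\ge e^{-Cn\delta^2\ell}$. Sum (13) against $\nu_s$ over $E$ and use Lemma 3:

$$
\exp(\max_E\xi)\ge e^{-CK\Delta}\,\mathbb Q'(\mathcal F)\exp(\min_{E'}\xi).
$$

Since $K\Delta\le Cn\delta^2\ell$, the lemma follows. ∎

**Lemma 5.** *There is a union $I$ of at most $C\delta^{-d/r}$ intervals, each of length at most $Cn\delta^{1+1/r}\ell$, such that $B=\{x:\xi(x)\in I\}$ satisfies*

$$
\nu_s(B^c)\le2e^{-n\delta^2}\qquad\text{whenever }s\in\mathsf S\text{ and }\|H(s)\|\le\delta .
$$

*Proof.* Let $m(s)$ be a median of $\xi$ under $\nu_s$. Suppose $\|H(s)\|\le C\delta$. Applying Lemma 4 to $\{\xi\le m(s)\}$ and an upper tail of $\xi$, and then to a lower tail and $\{\xi\ge m(s)\}$, gives

$$
\nu_s\big(|\xi-m(s)|>Cn\delta^2\ell\big)\le2e^{-n\delta^2}.\tag{14}
$$

If $s'\in\mathsf S$ and $\|s-s'\|\le\delta$, then $\sum_x\nu_{s'}(x)^2/\nu_s(x)\le(1+C\delta^2)^n$. By Cauchy-Schwarz, $\nu_s(\xi\ge m(s'))\ge\frac14e^{-Cn\delta^2}$. Lemma 4 and symmetry now give

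$$
|m(s)-m(s')|\le Cn\delta^2\ell.\tag{15}
$$

Cover $\mathsf S$ by $C\delta^{-d/r}$ balls of radius $\delta^{1/r}$. On each ball, the Taylor polynomial $T$ of $H$ of degree $r-1$ satisfies $\|H-T\|\le C_2\delta$. The part of the ball where $\|T\|^2\le(C_2+1)^2\delta^2$ contains all its points with $\|H\|\le\delta$, and on this part $\|H\|\le C\delta$.

By Lemma 2, this part has at most $C$ components, and two points of a component are joined inside it by a curve of length at most $C\delta^{1/r}$. Since $s+H(s)\in\mathsf S$, the curve stays within $C\delta$ of $\mathsf S$. Projecting it on $\mathsf S$ does not increase its length and preserves a bound $\|H\|\le C\delta$.

Cut the projected curve into at most $C\delta^{1/r-1}$ pieces of length at most $\delta$, and apply (15) to each. On the intersection of a component with $\mathsf S$, the function $m$ thus varies by at most $Cn\delta^{1+1/r}\ell$. By (14), one interval per component suffices. ∎

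**Lemma 6.** *There is an integer $K\le Cn\ell^2/\delta^2$ such that the probability of avoiding $B$ at all times $0,\dots,K$ is at most $e^{-4C_1n\ell}$. This holds for the limit process, and for the $P$-chain from any initial state.*

*Proof.* Let $\mathcal E(v)=\frac12\sum_{x,x'}\Pi(x)P(x,x')(v(x)-v(x'))^2$. Take $v\ge0$ vanishing on $B$ with $\Pi(v^2)=1$. We claim that

$$
\mathcal E(v)\ge\lambda:=c\,\delta^2/\ell.\tag{16}
$$

We first localize $v$ by a partition of unity. Choose functions $\chi_j\ge0$ on $\mathbb R^d$, with supports of diameter at most $\delta/\ell$, such that

$$
\sum_j\chi_j^2=1,\qquad\sum_j(\chi_j(s)-\chi_j(s'))^2\le C(\ell/\delta)^2\|s-s'\|^2 .
$$

A transition moves $\tilde S$ by at most $D\Delta$. The functions $v_j=\chi_j(\tilde S)\,v$ therefore satisfy

$$
\sum_j\Pi(v_j^2)=1,\qquad\sum_j\mathcal E(v_j)\le2\mathcal E(v)+C\ell^2\delta^4 .
$$

Some normalized $v_j$, which we call $w$, has $\mathcal E(w)\le2\mathcal E(v)+C\ell^2\delta^4$. For some $s\in\mathsf S$, the probability $\sigma=w^2\Pi$ is supported in $B^c\cap\{\|\tilde S(x)-s\|\le\delta/\ell\}$.

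If $\|H(s)\|\le\delta$, Lemma 5 bounds the $\nu_s$-mass of this support. Otherwise (10) does. In both cases,

$$
{\rm KL}(\sigma\|\nu_s)\ge-\log\nu_s({\rm supp}\,\sigma)\ge cn\delta^2.\tag{17}
$$

We now bound the same divergence from above. Write ${\rm hel}^2(q,p)=\sum(\sqrt q-\sqrt p)^2$. If $x$ and $x'$ differ in coordinate $i$ only, then $P(x,x')\ge(c/n)\Pi(x_i'|x_{-i})$. Hence

$$
\mathcal E(w)\ge\frac cn\sum_i\mathbb E_\Pi{\rm Var}_\Pi(w|x_{-i})\ge\frac c{2n}\sum_i\mathbb E_\sigma\,{\rm hel}^2\big(\sigma(\cdot|x_{-i}),\Pi(\cdot|x_{-i})\big).
$$

The second step uses $1-(\sum\sqrt{qp})^2\ge\frac12{\rm hel}^2(q,p)$. On the support of $\sigma$, Lemma 3 gives ${\rm hel}^2(\Pi(\cdot|x_{-i}),p_i^s)\le C\delta^2/\ell^2$.

The elementary inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ and (9) imply ${\rm KL}(q\|p_i^s)\le C\ell\,{\rm hel}^2(q,p_i^s)$ for every $q$. By subadditivity of entropy for product measures (Boucheron et al., 2013, Chapter 4),

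$$
{\rm KL}(\sigma\|\nu_s)\le\sum_i\mathbb E_\sigma\,{\rm KL}\big(\sigma(\cdot|x_{-i})\|p_i^s\big)\le Cn\ell\Big(\mathcal E(v)+\frac{\delta^2}{\ell^2}\Big).
$$

Together with (17), this proves (16).

The restriction of $P$ to $B^c$ is self-adjoint in $L^2(\Pi)$ and has nonnegative entries. By (16), its norm is at most $1-\lambda$. The $P$-chain started at $x$ thus avoids $B$ up to time $K$ with probability at most $\Pi(x)^{-1/2}e^{-\lambda K}$. For the limit process, (11) adds a factor $e^{CK\Delta}\le e^{\lambda K/2}$. By (12), $K=\lceil10C_1n\ell/\lambda\rceil$ suffices. ∎

Fix this $K$. By (7), $K\Delta\le Cn\delta^{1+1/r}\ell^2$.

**Lemma 7.** *Suppose $B$ is the union of nonempty sets $B_-$ and $B_+$, with $\xi\le\xi_-$ on $B_-$ and $\xi\ge\xi_+>\xi_-$ on $B_+$. Then $\xi_+-\xi_-\le Cn\delta^{1+1/r}\ell^2$.*

*Proof.* Let $F_\uparrow$ be the probability that $X_0\in B_-$ and that the next visit to $B$ is in $B_+$. Define $F_\downarrow$ symmetrically. Crossings in the two directions alternate along any path, so stationarity gives $F_\uparrow=F_\downarrow$.

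The event $\{X_0\in B_-,X_n\in B_+\}$ forces an upward crossing to start at one of $n$ times. By (12), $F_\uparrow\ge e^{-2C_1n\ell}/n$. By Lemma 6, crossings lasting at most $K+1$ steps account for at least half of $F_\uparrow$.

For the stationary $P$-chain, time reversal shows that these short crossings have the same probability $\Phi>0$ in both directions. By (11),

$$
e^{\xi_+-CK\Delta}\,\Phi\le F_\downarrow=F_\uparrow\le2e^{\xi_-+CK\Delta}\,\Phi ,
$$

which proves the lemma. ∎

**Proof of Theorem 1.** The values of $\xi$ on $B$ lie in the intervals of Lemma 5, and Lemma 7 bounds the gaps between these values. Thus

$$
\max_B\xi-\min_B\xi\le C\delta^{-d/r}\,n\delta^{1+1/r}\ell^2=Cn\Delta^a\ell^2 .
$$

We extend this bound to an arbitrary state $x$. By Lemma 6,

$$
\pi(x)\le\sum_{k=0}^K\mathbb P(X_{K-k}\in B,\,X_K=x)+e^{-4C_1n\ell}.
$$

The last term is at most $\pi(x)/2$ by (12). So (11) gives $\xi(x)\le\max_B\xi+CK\Delta+\log(2K+2)$.

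Lemma 6 also provides $k\le K$ with $P^k(x,B)\ge1/(2K+2)$. Then (13) gives $\xi(x)\ge\min_B\xi-CK\Delta-\log(2K+2)$.

Both $\pi$ and $\Pi$ are probabilities, so $\min\xi\le0\le\max\xi$. Since $\log K\le C\log n$, we conclude that

$$
\max_x\Big|\log\frac{\pi(x)}{\Pi(x)}\Big|\le Cn\Delta^a\ell^2.\tag{18}
$$

It remains to describe $\Pi$. By Lemma 1 and (9), for $s\in\mathsf S$,

$$
\begin{aligned}
W(x)&\ge e^{-nV(s)-Cn\Delta}\,\nu_s(x)&&\text{for all }x,\\
W(x)&\le e^{-nV(s)+Cn\Delta}\,\nu_s(x)&&\text{if }\|\tilde S(x)-s\|\le\Delta .
\end{aligned}
$$

Sum the first bound at a minimizer of $V$, and the second over a $\Delta$-net of $\mathsf S$. We find that $\sum_xW(x)$ is within a factor $C\Delta^{-d}e^{Cn\Delta}$ of $e^{-n\overline{\mathcal L}^\star}$, and that

$$
\Pi\big(V(\tilde S(x))\ge\overline{\mathcal L}^\star+u\big)\le C\Delta^{-d}e^{-nu+Cn\Delta}.
$$

Since (18) holds for every limit process and $V$ is Lipschitz, (8) now gives (4). The upper bound near a fixed point $s_*$ follows from (4) and the Lipschitz property of $V$.

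For the lower bound, (10) gives $\nu_{s_*}(\|\tilde S(x)-s_*\|\le\delta/2)\ge1/2$. Sum the first bound on $W$ over this set with $s=s_*$. Then apply (18), (8) and $\delta\le\Delta^a$. ∎

### 4.2 Proof of Theorem 2

We first record the properties of the model.

**Lemma 8.** *In $\mathcal M_t$, with $t$ small, the following hold.*

1. *For all $\theta\in\Theta$, $\mathbb P_\theta(z=1|y=0)\ge e^{-2L/t-2}$.*
2. *If $s\in[t+2t^2,1]$, then $\bar\theta(s)\ge0$ and $\mathbb P_{\bar\theta(s)}(z=0|y=0)\le2t^2/(s-t)$.*
3. *Inequality (6) holds for the dataset $(0,1)$, and almost surely for large samples from $\theta^\star$.*

*Proof.* Claim 1 follows from $\theta\ge\theta^\star-1$.

For 2, let $\theta_1=\log((s-t)/(2t^2))\in[0,2L]$. Since $e^{\psi(\theta)}=1+2e^\theta+t^{-2}e^{t\theta}$, we have $\psi'(\theta_1)\le t+2t^2e^{\theta_1}=s$. Convexity gives $\bar\theta(s)\ge\theta_1$, so the probability of a zero is at most $e^{-\theta_1}$.

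For 3, let $\theta\ge0$. Then $g(2;\theta)\ge g(0;\theta)/2$, which implies $g(0;\theta)g(1;\theta)\le1/6$. At $\theta^\star$, the three observation probabilities tend to $(\frac12,\frac12,0)$ as $t\to0$. For the dataset $(0,1)$, and for the population objective, the difference between the values at $\theta$ and at $\theta^\star$ is therefore at least $\frac12\log\frac32-o(1)>0.2$. The empirical objective converges uniformly on $\Theta$. ∎

The idea of the proof is as follows. Without delay, the two passages between $\theta^\star$ and the spurious mode would have the same cost to first order in $L$. With delay, the return to $\theta^\star$ also requires the latent variables to stay in an unlikely configuration while $\hat s$ decays from order one to order $t$.

**Setup.** Put $z^{(k)}=z^{(0)}$ for $k<0$. Then $\hat s^{(k)}=\sum_{j\ge0}w_j\tilde S(z^{(k-j)})$, where $w$ is the convolution of the geometric laws with parameters $\gamma$ and $\rho$. This expression is symmetric in the stepsizes, so we may assume $\gamma\le\rho$. Let $\tau=1/\gamma\ge n/\Lambda$. For $\tau\ge2$,

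$$
\sum_jjw_j\le2\tau,\qquad w_j\ge\gamma(1-\gamma)^j\big(1-(1-\rho)^{j+1}\big)\ge\frac{e^{-2j/\tau}}{2\tau}\quad\text{for }j\ge\tau.\tag{19}
$$

Set

$$
c_1=\frac1{3200},\quad\beta=\frac{c_1}{24\Lambda},\quad b=\lceil16\Lambda\tau\rceil,\quad J=\Big\lfloor\frac L{200\Lambda}\Big\rfloor,\quad K=\lceil L^2\rceil b .
$$

We take $t$ small in terms of $\Lambda$, and then $n$ large. In particular,

$$
16n\le b\le17\Lambda\tau,\qquad Jb/128\ge c_1L\tau,\qquad e^{-2(J+1)b/\tau}\ge\sqrt t.\tag{20}
$$

Let $q$ be the fraction of observations equal to $0$. Since $g(0;\theta^\star)=1/2$, we may assume $q\in[0.4,0.6]$. Let

$$
U_k=n^{-1}\#\{i:y_i=0,\ z_i^{(k)}=1\}\in[0,q],
$$

so that $\tilde S(z^{(k)})\ge U_k+(1-q)t$. Call time $k$ *high* if $\hat s^{(k)}\ge(1+\beta)t$. Let $\mathcal G_k$ be the event that the times $k-K+1,\dots,k$ are all high. By Lemma 8, $\mathcal G_k$ implies $\hat\theta^{(k)}\ge0$.

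At a high time, the increment of $nU_k$ lies in $[-1,1]$ and has conditional mean at least $q-U_k-2t/\beta$. The sum of the increments over any window is at most $n$. Consider a window of $m$ times and a number $u\ge\max(4n/m,8t/\beta)$. Conditionally on the past, the Azuma-Hoeffding inequality gives

$$
\mathbb P(\text{all times in the window are high, and the average of }U\text{ on it is at most }q-u)\le e^{-mu^2/8}.\tag{21}
$$

**Lemma 9.** *There is $K'\le3K$ such that, conditionally on any history up to time $k$,*

$$
\mathbb P(\mathcal G_{k+K'})\ge p_{\rm in}:=\exp\big(-2L(q+3\beta)n-b\big).
$$

*Proof.* Let $m=\lceil(q+3\beta)tn\rceil\le tn$. Require the next $m$ iterations to select distinct indices with $y_i=0$ and to draw ones. By Lemma 8, each does so with probability at least $e^{-2L/t-4}$. Require the following $2K$ iterations to avoid these indices, which has probability at least $e^{-4tK}$. The product of these probabilities is at least $p_{\rm in}$.

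During these $2K$ iterations, $\tilde S\ge(1+3\beta)t$. By (19), lags larger than $K$ have total weight at most $2\tau/K\le\beta$. So during the last $K$ iterations, $\hat s\ge(1-\beta)(1+3\beta)t\ge(1+\beta)t$. Take $K'=m+2K$. ∎

**Lemma 10.** *Conditionally on any history up to time $k-K+1$,*

$$
\mathbb P(\mathcal G_k\cap\mathcal G_{k+1}^c)\le p_{\rm out}:=2\exp\big(-2L(q-3\beta)n+b-c_1L\tau\big).
$$

*Proof.* On this event, $\hat s^{(k+1)}<2t$. By (21), outside an event of probability $e^{-\beta^2K/512}\le p_{\rm out}/2$, the average of $q-U$ over the window of $\mathcal G_k$ is at most $\beta/8$. We show that two further unlikely events must then occur, one after the other.

*The latent variables must change.* By Markov's inequality, $U<q-\beta$ on at most an eighth of the window. The sequences $S_{\rm tts}$ and $\hat s$ dominate the corresponding moving averages of $U$. These moving averages are at most $q$, and their mean deficit from $q$ over the window is at most $\beta/8+2\tau/K\le\beta/4$. Hence each of $S_{\rm tts}$ and $\hat s$ is below $\beta$ on at most a quarter of the window.

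There is therefore a time in the window at which $U\ge q-\beta$ and $S_{\rm tts},\hat s\ge\beta$. Both statistics remain at least $\beta$ before the first later time $\sigma$ with $U_\sigma<\beta$. Now $\hat s^{(j+1)}\ge(1-\gamma)\hat s^{(j)}$ for all $j$, and $\beta\sqrt t>2t$. So (20) forces $\sigma\le k+1-(J+1)b$.

Let $N$ count the zeros drawn for observations $y_i=0$ from states with $\hat s\ge\beta$, between the start of the window and time $k+1-(J+1)b$. We have shown that $N\ge(q-2\beta)n$. By Lemma 8, each iteration contributes to $N$ with conditional probability at most $4t^2/\beta$. Define $\lambda$ by $e^\lambda=\beta b/(4Kt^2)$. Then $\mathbb Ee^{\lambda N}\le e^b$ and $\lambda\ge2L(1-\beta)$. Thus

$$
\mathbb P\big(N\ge(q-2\beta)n\big)\le\exp\big(b-2L(q-3\beta)n\big).
$$

*The change must persist.* Divide the times whose lag from $k+1$ lies in $[b,(J+1)b)$ into $J$ blocks of length $b$. These blocks come after the draws counted by $N$, and all their times are high. By (19) and (20), each of these times has weight at least $\sqrt t/b$ in $\hat s^{(k+1)}$. Since $\sqrt t/8>2t$, the average of $U$ on every block is at most $1/8\le q-1/4$.

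Apply (21) to the blocks in turn. The conditional probability of this second event is at most $e^{-Jb/128}\le e^{-c_1L\tau}$. Multiplying the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Inequality (6) is in Lemma 8. Along any path, the numbers of times $k$ at which $\mathcal G_k^c\cap\mathcal G_{k+K'}$ and $\mathcal G_k\cap\mathcal G_{k+K'}^c$ occur differ by at most $K'$. The second event requires an exit $\mathcal G_j\cap\mathcal G_{j+1}^c$ at one of $K'$ times. Lemmas 9 and 10, with the martingale strong law applied along arithmetic progressions, give

$$
p_{\rm in}\,\overline{\rm fr}(\mathcal G_k^c)\le K'p_{\rm out}\qquad\text{almost surely.}
$$

Since $12\beta n\le c_1\tau/2$,

$$
\overline{\rm fr}(\mathcal G_k^c)\le6K\exp\big(2b+12\beta Ln-c_1L\tau\big)\le6K\exp\big(\tau(34\Lambda-c_1L/2)\big).
$$

For small $t$, the right side is at most $6Ke^{-2\Lambda\tau}$. This is at most $e^{-n}$ for large $n$, because $\Lambda\tau\ge n$ and $K/\tau$ is bounded in terms of $t$ and $\Lambda$. ∎

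### 4.3 Proof of Theorem 3

Keep the notation $q$ and $U_k$, now with $q\ge1/3$. Let $J=700$, and choose $t$ so small that $2te^{4(J+1)}\le1/6$. Discard the initial iterations until $\gamma_k\le t$. Split the remaining iterations into consecutive blocks, each with total stepsize in $[1,2]$. Let $\tau_j$ be the inverse of the first stepsize of block $j$. The sequence $(\tau_j)$ is nondecreasing and unbounded, and block $j$ has length at most $2\tau_{j+1}$.

Let $\mathcal G_j$ be the event that all draws in blocks $j-J+1,\dots,j$ are made from states with $\hat s\ge2t$. By Lemma 8, such states have $\hat\theta\ge0$, and each draw for an observation $y_i=0$ is zero with probability at most $2t$.

**Entering.** Require all draws for the observations $y_i=0$ in blocks $j+1,\dots,j+J+1$ to equal one. Then $\tilde S\ge1/3$, so $\hat s\ge2t$ once the accumulated stepsize reaches $7t$. This takes at most $8t\tau_{j+2}$ iterations, each of probability at least $e^{-3nL/t}$. Each later iteration has probability at least $e^{-4tn}$. Conditionally on the history up to the end of block $j$, we obtain

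$$
\mathbb P(\mathcal G_{j+J+1})\ge u_j:=e^{-25nL\tau_{j+J+2}}.\tag{22}
$$

**Leaving.** On $\mathcal G_j\cap\mathcal G_{j+1}^c$, some draw of block $j+1$ is made from a state with $\hat s<2t$. Each iteration $k$ of the preceding $J$ blocks has weight at least $\gamma_ke^{-4(J+1)}$ in this state. Hence each of these blocks satisfies $\sum_k\gamma_kU_k\le1/6$, and so $\sum_k\gamma_k(q-U_k)\ge1/6$.

In block $i$ we have $\tau_i\gamma_k\le1$. From a state with $\hat s\ge2t$, convexity of the exponential gives

$$
\mathbb E\,e^{L\tau_i\gamma_k\,n(q-U_k)}\le\big(1+2t\,\tau_i\gamma_ke^L\big)^n\le e^{2n\tau_i\gamma_k}.
$$

The requirement on block $i$ thus has conditional probability at most $e^{-n\tau_i(L/6-4)}\le e^{-nL\tau_i/7}$. Multiplying over the $J$ blocks,

$$
\mathbb P(\mathcal G_j\cap\mathcal G_{j+1}^c)\le d_j:=e^{-100nL\tau_{j-J+1}}.\tag{23}
$$

**Proof of part 2.** For $\gamma_k=50nL/\log k$, block $j$ starts at an iteration of order $j\log j$. So $u_j$ has order $(j\log j)^{-1/2}$ and $d_j$ has order $(j\log j)^{-2}$. The conditional Borel-Cantelli lemma, applied to disjoint groups of $J+1$ blocks, shows that $\mathcal G_j$ occurs infinitely often. By (23), only finitely many exits occur. Hence $\mathcal G_j$ holds for all large $j$.

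**Proof of part 1.** Call $j$ *regular* if $\tau_{j+J+2}\le2\tau_{j-J+1}$. For large regular $j$, we have $(J+1)d_j\le u_j/4$. At most $2J+1$ irregular indices have $\tau_{j-J+1}$ in any given dyadic interval, so $d_j$ is summable over the irregular indices. Choose $j_0$ so large that the first bound holds for all regular $j\ge j_0$, and that the sum of $(J+1)d_j$ over irregular $j\ge j_0$ is at most $1/4$.

Let $E$ be the event that all draws in blocks $j_0-J,\dots,j_0$ equal one. It has positive probability and implies $\mathcal G_{j_0}$. Bound (23) remains valid conditionally on $E$ for $j\ge j_0$, since a block of ones cannot satisfy $\sum_k\gamma_kU_k\le1/6$. The numbers $p_j=\mathbb P(\mathcal G_j^c|E)$ therefore satisfy

$$
p_{j_0}=0,\qquad p_{j+J+1}\le(1-u_j)p_j+(J+1)d_j .
$$

By induction along $j_0+(J+1)\mathbb N$, $p_j$ is at most $1/4$ plus the sum of the earlier irregular terms. So $p_j\le1/2$ along this progression, and (23) gives $p_j\le3/4$ at the intermediate indices. Thus $\liminf_k\mathbb P(\hat\theta^{(k)}\ge0)\ge\mathbb P(E)/4>0$. The last assertion of the theorem is in Lemma 8. ∎

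## 5 Applications

We check A1–A3 for two types of model considered by Karimi and Li (2022). The set $\mathsf Y$ is bounded. For Corollary 2 this is no restriction, since $\mathsf Y$ can be the set of observed values.

### 5.1 Gaussian Mixture Models

Consider $m$ unit-variance components with unknown weights $\omega_j$ and means $\mu_j$. Take $R=\sum_j(\epsilon_1\mu_j^2/2-\epsilon_2\log\omega_j)$ with $\epsilon_1,\epsilon_2>0$. The statistics are $s_j^{(1)}=\mathbf 1_{z=j}$ and $s_j^{(2)}=y\mathbf 1_{z=j}$, and the M-step is

$$
\omega_j=\frac{s_j^{(1)}+\epsilon_2}{1+m\epsilon_2},\qquad\mu_j=\frac{s_j^{(2)}}{s_j^{(1)}+\epsilon_1}.
$$

The map $\eta=(\log\omega_j-\mu_j^2/2,\ \mu_j)_j$ is smooth on a neighborhood of $\mathsf S$. Theorem 1 therefore applies with exact sampling, for any number of components and with $a$ arbitrarily close to $1/3$. It requires neither separation of the components nor correct specification.

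### 5.2 Nonlinear Mixed-Effects Models

Let $y=F(z)+\mathcal N(0,\sigma^2I_m)$, with Gaussian random effects $z$ of mean $z_{\rm pop}$ and covariance $\Omega$. Restrict the integral in (1) to a box on which $F$ is Lipschitz. This includes one-compartment pharmacokinetic models with an absorption lag, with $z$ the vector of log-parameters. Take $S=(z,zz^\top,\|y-F(z)\|^2)$ and $R=\frac\epsilon2({\rm tr}\,\Omega^{-1}+\sigma^{-2})$ with $\epsilon>0$. The M-step is

$$
z_{\rm pop}=s_1,\qquad\Omega=s_2-s_1s_1^\top+\epsilon I,\qquad\sigma^2=(s_3+\epsilon)/m .
$$

On $\mathsf S$ we have $s_2\succeq s_1s_1^\top$ and $s_3\ge0$, so $\eta$ is smooth on a neighborhood of $\mathsf S$. A lazy Metropolis-Hastings step with a fixed Gaussian proposal satisfies A3. Theorem 1 and Corollary 2 thus apply with one such step per iteration, even when the individual posteriors are multimodal.

## 6 Conclusion

The incremental two-timescale scheme ranks the modes of a latent variable model by their likelihood as long as its statistics lag the latent variables by a vanishing fraction of an epoch. A lag of any fixed fraction can reverse the ranking, even in a correctly specified model. Decreasing stepsizes can therefore refine a mode, but cannot be relied on to choose one. We leave open the best exponent in Theorem 1, the extension to noncompact latent spaces, and the modes selected by the control-variate variants.
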